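\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Accounting Proof of the Deng--Hou Delivery Guarantee in Multi-hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spare link capacity can compensate an online packet scheduler for not knowing future traffic. Deng and Hou proved that, when capacities are multiplied by $R$ and routes have at most $L$ hops, their online algorithm has competitive ratio at most $1+L/((1+1/C_{min})^{RC_{min}}-1)$ against the fractional offline optimum of the original network. Here $C_{min}$ is the smallest original capacity, and the enlarged capacities are integers. We prove this theorem in a few lines, for the same algorithm and with the same constant. The algorithm is rewritten so that links save what packets pay them, together with a small subsidy per packet. Its loss against the optimum is then at most the total subsidy. The same comparison gives a short proof of their logarithmic bound for $R=1$, with an explicit constant for finite integer capacities.
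\end{abstract}

\section{Introduction}
\label{section:intro}

In networked control and other real-time applications, a packet is useful only if it reaches its destination by a deadline. A scheduler must commit link capacity before it has seen later traffic, so it loses packets that an offline scheduler would deliver. The usual remedy is to install more capacity, and one would like to know how much is enough.

The main theorem of Deng and Hou \cite[Theorem~1]{DH} answers this question. If routes have at most $L$ hops then, in the limit of large capacities, multiplying all capacities by $\ln L+\ln\theta$ lets an online algorithm deliver a fraction $1-1/\theta$ of the original offline optimum. Their proof forms a dual linear program, derives a formula for the link variables by induction, and checks feasibility for both programs. It then compares the increments of the two objectives for dropped and for accepted packets, and applies weak duality.

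We give a shorter proof, based on two changes in how the algorithm is described. First, dropping a packet is treated as one more option, which costs a fine of $1$. Every packet then takes its cheapest option, and one inequality covers dropped and accepted packets alike. Second, each link keeps an account for each time slot. The account collects the prices paid for that slot, plus a fixed subsidy per packet, and the posted price is the balance divided by the original capacity.

With this description, the accounts by definition hold enough money to buy the whole offline solution at the final prices. No packet paid more than its offline option would cost at those prices. Hence the online fines and payments are at most the offline fines plus the balances. The payments cancel, and we are left with
\[
\text{online drops}\ \le\ \text{offline drops}+\text{total subsidy}.
\]
This is the theorem. The proof needs no dual program and no computation of increments, and the exponential growth of prices is used only to check that links are not overloaded.

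The algorithm and its guarantee belong to Deng and Hou, and the comparison at final prices is a standard tool, credited below. Our contribution is the formulation in which that comparison is the only estimate needed. We do not revisit the lower bound or the distributed protocol of \cite{DH}.

Section~\ref{section:related} discusses earlier work, and Section~\ref{section:model} fixes the model. Section~\ref{section:algorithm} proves the main theorem. Section~\ref{section:fixed} applies the argument to networks without spare capacity, and Section~\ref{section:conclusion} concludes.

\section{Related Work}
\label{section:related}

Mao, Koksal, and Shroff \cite{MKS} studied online multi-hop scheduling with hard deadlines and no spare capacity. They gave an $O(L\log L)$-competitive policy and a lower bound of order $\log L$. Deng and Hou \cite{DH} studied the trade-off with capacity considered here. A journal version with Zhao followed \cite{DZH}; our comparisons and theorem numbers refer to \cite{DH}. Tsanikidis and Ghaderi \cite{TG} review later worst-case results and treat stochastic traffic.

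Exponential link prices for admission control go back to Awerbuch, Azar, and Plotkin \cite{AAP}, and Buchbinder and Naor \cite{BN} developed the primal-dual analysis of such algorithms. The update rule in \cite{DH} has the form used by Buchbinder, Jain, and Naor \cite{BJN} for ad auctions. For $L=R=1$ and equal capacities, the constant is that of Kalyanasundaram and Pruhs \cite{KP} for online $b$-matching. Niazadeh and Udwani \cite{NU} survey current primal-dual and LP-free proof methods.

The arguments closest to ours concern posted prices. Bartal, Gonen, and Nisan \cite{BGN} and Krysta and V\"ocking \cite{KV} evaluate the optimal allocation at the final prices and relate those prices to the revenue. Blum \emph{et al.} \cite[Lemma~2.1]{BGMS} give a general form of the comparison, and inequality \eqref{eq:loss} below is a fractional version of a step in their proof. Eden \emph{et al.} \cite{EFFS} used prices to remove explicit duality from the analysis of RANKING, in the same spirit as this paper. Charging a penalty for rejection is familiar from scheduling \cite{BLMSS}. None of these results is assumed in what follows.

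\section{System Model}
\label{section:model}

We use the model of \cite{DH}. The network is a finite directed graph, time is slotted, and link $l$ has original capacity $C_l>0$ in each slot. Let $C_{min}=\min_l C_l$. A finite sequence of $M$ packets arrives, each with a source, a destination, and a deadline.

A \emph{valid schedule} for packet $m$ is a set $k$ of link-slot pairs $(l,t)$ that carries $m$ from its source to its destination between its arrival and its deadline. The finite, possibly empty, set of these schedules is $V(m)$. Every valid schedule has at most $L$ pairs, where $L\ge1$. No other property of $V(m)$ is used in the proofs.

The benchmark $\Gamma_{opt}$ is the value of the following linear program, which may split packets among schedules.

\textbf{Schedule:}
\begin{align}
\max\ &\sum_{m}\sum_{k\in V(m)}X_{mk} \notag\\
\text{s.t. }&\sum_{k\in V(m)}X_{mk}\le 1, &&\forall m, \label{eq:packet}\\
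&\sum_{m,k:(l,t)\in k}X_{mk}\le C_l, &&\forall l,t, \label{eq:capacity}\\
&X_{mk}\ge0, &&\forall m,\ k\in V(m). \label{eq:sign}
\end{align}

An online policy learns $V(m)$ when $m$ arrives, and may send $RC_l$ packets over link $l$ in each slot. Since $RC_l$ counts packets, we take it to be a positive integer, as \cite{DH} does implicitly.

\begin{definition}
Let $\Gamma$ be the number of packets that an online policy delivers on time with capacities $RC_l$. The policy is \emph{$(R,\rho)$-competitive} if $\Gamma_{opt}\le\rho\,\Gamma$ for every arrival sequence.
\end{definition}

\section{The Online Algorithm and Its Competitive Ratio}
\label{section:algorithm}

\subsection{Algorithm Description}

For each link, put
\[
d_l=(1+1/C_l)^{RC_l},\qquad \epsilon_l=\frac1{d_l-1}.
\]
Each pair $(l,t)$ has a \emph{balance} $B_{lt}$ and posts the \emph{price} $\beta_{lt}=B_{lt}/C_l$. The \emph{options} of a packet are its valid schedules and being dropped. A schedule costs the sum of the prices of its pairs, and being dropped costs a fine of $1$. A pair that is used deposits the price it receives and a \emph{subsidy} $\epsilon_l$. Fines are not deposited.

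\begin{algorithm}
\caption{The Deng--Hou Algorithm with Accounts}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $B_{lt}\leftarrow0$ for all $(l,t)$.
\FOR{each packet $m$, in order of arrival}
\STATE Take a cheapest option. Dropping wins ties, and other ties are broken arbitrarily.
\IF{the option is a schedule $k$}
\STATE Send $m$ along $k$.
\STATE $B_{lt}\leftarrow B_{lt}+\beta_{lt}+\epsilon_l$ for all $(l,t)\in k$. \label{step:deposit}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

This is exactly Algorithm~1 of \cite{DH}. A packet is accepted when its cheapest schedule costs less than $1$, and step~\ref{step:deposit} divided by $C_l$ is their update
\begin{equation}
\beta_{lt}\leftarrow\beta_{lt}\Big(1+\frac1{C_l}\Big)+\frac1{(d_l-1)C_l}. \label{eq:update}
\end{equation}

\subsection{Competitive Ratio Analysis}

The subsidy is chosen so that a pair becomes too expensive just as it fills up.

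\begin{lemma}
\label{lemma:full}
Algorithm~\ref{alg:main} uses each pair $(l,t)$ at most $RC_l$ times.
\end{lemma}

\begin{IEEEproof}
Each use multiplies $\beta_{lt}+\epsilon_l$ by $1+1/C_l$. After $RC_l$ uses the price is $d_l\epsilon_l-\epsilon_l=1$, so no schedule containing $(l,t)$ is cheaper than dropping.
\end{IEEEproof}

\begin{theorem}[Deng and Hou]
\label{theorem:main}
Suppose that every $RC_l$ is a positive integer, and let $d_{min}=(1+1/C_{min})^{RC_{min}}$. Algorithm~\ref{alg:main} respects the capacities $RC_l$ and is $(R,1+\frac{L}{d_{min}-1})$-competitive. This ratio tends to $1+\frac{L}{e^R-1}$ as $C_{min}\to\infty$.
\end{theorem}

\begin{IEEEproof}
The capacities are respected by Lemma~\ref{lemma:full}. Let $P$ be the total paid by accepted packets, $\bar\beta_{lt}$ the final prices, and $B=\sum_{l,t}C_l\bar\beta_{lt}$ the total final balance.

Packet $m$ takes a cheapest option and prices never fall, so its cost $c_m$ satisfies
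\begin{equation}
c_m\le1,\qquad c_m\le\sum_{(l,t)\in k}\bar\beta_{lt}\quad\forall k\in V(m). \label{eq:cheapest}
\end{equation}
Let $X$ be optimal for \textbf{Schedule}. Average these bounds with the weights $1-\sum_kX_{mk}$ and $X_{mk}$, which are nonnegative by \eqref{eq:packet} and \eqref{eq:sign}, and sum over $m$. By \eqref{eq:capacity}, each $\bar\beta_{lt}$ receives total weight at most $C_l$. Therefore
\[
M-\Gamma+P=\sum_m c_m\le M-\Gamma_{opt}+B,
\]
that is,
\begin{equation}
\Gamma_{opt}-\Gamma\le B-P. \label{eq:loss}
\end{equation}

The accounts hold exactly the payments and the subsidies, so $B-P$ is the total subsidy. Each delivered packet triggers at most $L$ subsidies, and each subsidy is at most $1/(d_{min}-1)$ because $(1+1/C)^C$ increases with $C$. Thus $\Gamma_{opt}-\Gamma\le L\Gamma/(d_{min}-1)$. Finally, $d_{min}\to e^R$.
\end{IEEEproof}

We add four remarks, none of which is needed for the proof.

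First, the statement in \cite{DH} also records that the algorithm's auxiliary variables are feasible for the dual of \textbf{Schedule}. These variables are $\bar\beta_{lt}\ge0$ and $\alpha_m=1-c_m$. The remaining dual constraints, $\alpha_m\ge0$ and $\alpha_m+\sum_{(l,t)\in k}\bar\beta_{lt}\ge1$, are just \eqref{eq:cheapest}, so that assertion holds too. In this language, \eqref{eq:loss} is the bound that weak duality gives for their dual solution.

Second, for $\theta>1$ the algorithm delivers at least $(1-1/\theta)\Gamma_{opt}$ packets once $d_{min}\ge1+L(\theta-1)$, that is, once
\[
R\ge\frac{\ln(1+L(\theta-1))}{C_{min}\ln(1+1/C_{min})}.
\]
The numerator is at most $\ln L+\ln\theta$, and the denominator tends to $1$. This is the capacity requirement quoted in Section~\ref{section:intro}.

Third, integrality is used only in Lemma~\ref{lemma:full}. For any real $R>0$ the same ratio holds, with loads at most $\lceil RC_l\rceil$. The rounding is a property of the algorithm: when $C_l=1$ and $R=3/2$, the price after one use is $1/(2^{3/2}-1)<1$, so a second one-hop packet is accepted.

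Fourth, all inequalities in the final bound can be tight at once. Take $R=1$, unit capacities, and two internally disjoint paths of $L\ge2$ links from $u$ to $v$. A packet arrives at $u$ in slot $1$ and is due at $v$ by the end of slot $L$. For each pair that the algorithm assigns to it, a subsequent one-hop packet requests exactly that pair. The algorithm delivers one packet. The offline solution sends the first packet along the other path and delivers $L+1=1+L/(d_{min}-1)$.

\section{The Order-Optimal Policy with Fixed $R=1$}
\label{section:fixed}

For networks without spare capacity, Deng and Hou give a second algorithm and show that it is $(1,2(1+\ln L))$-competitive as $C_{min}\to\infty$ \cite[Theorem~3]{DH}. Their analysis uses a Taylor expansion and divides the links of each schedule into two classes. Inequality \eqref{eq:loss} lets us avoid both steps. In this section all $C_l$ are positive integers.

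\subsection{Algorithm Description}

Let $\lambda=1+\ln L$ and
\[
b(x)=\begin{cases}
\dfrac{e^x-1}{L(e^{1/\lambda}-1)}, & 0\le x\le1/\lambda,\\[2ex]
e^{\lambda(x-1)}, & x\ge1/\lambda.
\end{cases}
\]
Both pieces equal $1/L$ at $x=1/\lambda$. Hence $b$ is continuous and increasing, with $b(0)=0$ and $b(1)=1$. In the second algorithm, packets choose their options as in Algorithm~\ref{alg:main}, but a pair that has been used $n$ times has price $\beta_{lt}=b(n/C_l)$.

\subsection{Competitive Ratio Analysis}

Put $\mu=C_{min}(e^{\lambda/C_{min}}-1)$, and note that $\mu\ge\lambda\ge1$.

\begin{lemma}
\label{lemma:growth}
In the second algorithm, a use of $(l,t)$ at price $p$ raises $C_l\beta_{lt}$ by at most $\mu(p+1/L)$.
\end{lemma}

\begin{IEEEproof}
On the first piece $b'\le b+\lambda/L$, since $e^{1/\lambda}-1\ge1/\lambda$. On the second, $b'=\lambda b$. So $\ln(b+1/L)$ has slope at most $\lambda$ on both, and one use multiplies $\beta_{lt}+1/L$ by at most $e^{\lambda/C_l}$. The increase of $C_l\beta_{lt}$ is then at most $C_l(e^{\lambda/C_l}-1)(p+1/L)$, and $C(e^{\lambda/C}-1)$ decreases with $C$.
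\end{IEEEproof}

\begin{theorem}
\label{theorem:fixed}
For positive integer capacities $C_l$, the second algorithm respects these capacities and is $(1,2\mu)$-competitive. As $C_{min}\to\infty$, the ratio $2\mu$ tends to $2(1+\ln L)$.
\end{theorem}

\begin{IEEEproof}
A pair used $C_l$ times has price $1$ and is not used again. Define $P$ and $B=\sum_{l,t}C_l\bar\beta_{lt}$ as before. The derivation of \eqref{eq:loss} needs only that packets take cheapest options and that prices are nonnegative and never fall, so it applies here. Summing Lemma~\ref{lemma:growth} over the at most $L\Gamma$ uses gives $B\le\mu(P+\Gamma)$. Each accepted packet pays less than $1$, so $P\le\Gamma$. Hence
\[
\Gamma_{opt}\le\Gamma+B-P\le(\mu+1)\Gamma+(\mu-1)P\le2\mu\Gamma.
\]
Finally, $\mu\to\lambda$.
\end{IEEEproof}

A logarithmic ratio also follows from Theorem~\ref{theorem:main} alone, by the standard device of rescaling capacities. Run Algorithm~\ref{alg:main} with original capacities $C_l/\lambda$ and $R=\lambda$, so that its loads are at most $C_l$. Dividing a solution of \textbf{Schedule} by $\lambda$ shows that the rescaled optimum is at least $\Gamma_{opt}/\lambda$. Therefore
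\[
\Gamma_{opt}\le\lambda\Big(1+\frac{L}{(1+\lambda/C_{min})^{C_{min}}-1}\Big)\Gamma .
\]
As $C_{min}\to\infty$, this ratio tends to $\lambda(1+\frac{L}{eL-1})\le\frac{e}{e-1}(1+\ln L)$. For the related problem of online fractional matching with hyperedges of size $L$, Tr\"obst and Udwani \cite{TU} obtained the sharp asymptotic ratio $(1+o(1))\ln L$.

\section{Conclusion}
\label{section:conclusion}

In the algorithm of Deng and Hou, the price of a link in a slot is its accumulated income divided by its original capacity. Once dropping is priced as well, one comparison of online and offline costs shows that the extra packets lost are at most the subsidies paid. This proves their main theorem with its exact constant. With one further estimate on the growth of prices, the same comparison proves their guarantee for $R=1$.

\end{document}
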